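\documentclass[12pt,reqno]{amsart}
\usepackage{amssymb,amsthm,amsmath}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\mc}[1]{{\mathcal #1}}
\newcommand{\bb}[1]{{\mathbb #1}}
\newcommand{\ii}{\mathrm i}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\sw}{\rho_{\mathrm{sw}}}

\title{Metastability and re-entrant extinction for the generalized contact process}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study the lifetime of the generalized contact process, a model of integrate-and-fire neurons with $k+1$ voltage levels, on a torus of $N$ sites with a smooth primitive kernel $\lambda J$. The hydrodynamic equation has an active steady state exactly when $\lambda$ exceeds an explicit threshold. We prove that this state is metastable if $J$ is symmetric, if $k\le 2$, or if $\lambda$ is either close to the threshold or large. In these cases the relative entropy with respect to the steady product measure stays bounded for a time exponential in $N$. Our main result is that metastability can disappear in between. For every sufficiently large $k$ we construct a kernel and an interval of supercritical values of $\lambda$ for which the process dies out in time $e^{o(N)}$ from every initial configuration. Thus an active steady state does not imply metastability, and survival is not monotone in the strength of the excitation.
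\end{abstract}

\maketitle

\section{Introduction}

A hydrodynamic limit describes a large particle system over a fixed interval of time. When the system has absorbing states, one also wants to know how long its activity lasts. The contact process suggests a simple rule: if the limiting equation has a steady state with positive activity, then the system stays active for a time exponential in its volume, and a stronger interaction only helps. We examine this rule for the \emph{generalized contact process} of Chariker and Lebowitz \cite{CL}. In this model each site carries a voltage in $\{0,\dots,k\}$. Sites at level $k$ are active. They push the other sites up, one level at a time, until they fall back to $0$. The interaction is purely excitatory, but for $k\ge2$ there are many absorbing states and the monotone coupling of the contact process is not available.

The hydrodynamic limit was derived in \cite{CDLP}. In \cite{CL} the active steady state is shown to be linearly stable for kernels that are both symmetric and translation invariant. For general kernels, Amorim, Jara and Xiang \cite{AJX} obtained relative entropy bounds of optimal order in the volume, with constants growing like $e^{Ce^{Ct}}$. They left open the long-time behavior of the model, and in particular whether the active steady states of the equation correspond to metastable states of the particle system.

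We show that the answer depends on the kernel, which we assume throughout to be smooth and primitive. It is positive for every symmetric kernel, however inhomogeneous, and for every kernel if $k\le2$. For an arbitrary kernel and arbitrary $k$, it is positive just above the threshold and for strong interaction. In all these cases the double exponential of \cite{AJX} can be replaced by a constant, up to exponentially large times, for the profiles attracted by the steady state.

In general the answer is negative. For every large enough $k$ we construct a supercritical kernel for which no initial configuration survives for an exponential time. Multiplying this kernel by an increasing constant, one sees extinction, then survival, then extinction again, and finally survival again.

The extinction is caused by synchronization. A group of neurons that receives a weak, delayed copy of its own output gathers into a pulse, and is silent for most of its cycle. A single group cannot be expected to stop the network in this way, since the network slows down as the silences deepen and this disturbs the synchronization. We use many groups with slightly different frequencies, and a common drive that stays on as long as any of them fires. The drive is then interrupted too rarely to prevent synchronization, but sooner or later all the silences coincide. That synchrony can switch off persistent activity is known in computational neuroscience \cite{GLCCE}, as is the destabilizing effect of synaptic delays \cite{AV}. Here the network synchronizes by itself, and we have to exclude every possible metastable state. Non-monotonicity in a mutation rate was recently found for another variant of the contact process in \cite{BBL}; in our case the parameter is the infection rate itself.

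Section \ref{s2} contains the definitions and the statements. In Section \ref{s3} we prove the positive results. The passage from linear stability to exponentially long confinement is a known principle; see \cite{CC} for diffusions, \cite{LM} for another neuronal model, and \cite{FW}. The entropy bound uses Yau's method \cite{Yau,JM}, retaining the entropy production as in \cite{GJMM}. In Section \ref{s4} we prove the main result, Theorem \ref{t3}. The stability of the steady state is studied in Appendix \ref{apa}, and Appendix \ref{apb} lists the standard inequalities that we use.

Our example requires a very large $k$ and is not translation invariant, and our bound on its lifetime is only subexponential. We do not know whether the same phenomenon occurs for $k=3$, or for a translation invariant kernel.

\section{Preliminaries and Notation}\label{s2}

\subsection{The Generalized Contact Process}

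Let $\bb T^d_n=\bb Z^d/n\bb Z^d$ and $N=n^d$. Fix $k\in\bb N$, $a,\lambda>0$ and $J:\bb T^d\times\bb T^d\to[0,\infty)$. A configuration is an element $\sigma$ of $\{0,\dots,k\}^{\bb T_n^d}$. A site $x$ with $\sigma_x=k$ is \emph{active}, and jumps to $0$ at rate $a$. Any other site is \emph{passive}, and jumps to $\sigma_x+1$ at rate
\[
h_x(\sigma):=\frac\lambda N\sum_{y\ne x}J\big(\tfrac xn,\tfrac yn\big)\mathbf 1(\sigma_y=k).
\]
We denote the generator by $L_n$. Let $\tau_n$ be the first time at which no site is active, and let
\[
T_n(\lambda):=\max_\sigma\bb E_\sigma[\tau_n].
\]
Write $J\ast f(x)=\int J(x,y)f(y)dy$, let $r(J)$ be the spectral radius of this operator, and let $J^{(j)}$ be the kernel of its $j$-th power. We always assume that $J$ is smooth and primitive, in the following sense:
\begin{equation}\tag{H1}\label{H1}
J\in\mc C^\infty,\quad\text{and}\quad \psi(y)\le J^{(j_0)}(x,y)\le C\psi(y)\ \text{ for all }x,y,
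\end{equation}
for some $j_0$, some $C$ and some continuous $\psi\ge0$ that is not identically zero. Every smooth positive kernel satisfies \eqref{H1}.

\subsection{The hydrodynamic equation}

Let $e_0,\dots,e_k$ be the canonical basis of $\bb R^{k+1}$ and let $\mc P_k$ be the probability simplex. Define matrices $A$ and $M$ by $Ae_k=a(e_0-e_k)$, $Me_k=0$, and $Ae_i=0$, $Me_i=e_{i+1}-e_i$ for $i<k$. The hydrodynamic equation is
\begin{equation}\label{hyd}
\partial_t\vec u=F(\vec u):=A\vec u+\lambda(J\ast u^k)M\vec u .
\end{equation}
By Lemma \ref{la1}, it has an \emph{active steady state}, that is, a stationary profile $\vec u_*:\bb T^d\to\mc P_k$ with $u_*^k\not\equiv0$, if and only if
\[
\lambda>\lambda_c:=\frac{ka}{r(J)} .
\]
This state is unique, smooth and positive.

Let $\mc H=H^{-d}(\bb T^d;\bb R^{k+1})$, and let $\mc H_0$ be the subspace on which the coordinates add up to zero. Since $J$ is smooth, $F$ is a continuous quadratic map on $\mc H$. We call $\vec u_*$ \emph{linearly stable} if the restriction $\mc L$ of $DF(\vec u_*)$ to $\mc H_0$ has its spectrum in $\{\re z<0\}$. For a profile $\vec u$, let $\mu^n_{\vec u}$ be the product measure with marginals $\vec u(x/n)$.

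\begin{theorem}\label{t1}
Assume \eqref{H1}. If $\lambda<\lambda_c$, then $T_n(\lambda)=O(N)$. Moreover, there are $\lambda_1,\lambda_2\in(\lambda_c,\infty)$ with the following property. Suppose that $\lambda>\lambda_c$ and that at least one of these conditions holds:
\[
\text{\rm(a) $J$ is symmetric;}\qquad\text{\rm(b) }k\le2;\qquad\text{\rm(c) }\lambda<\lambda_1;\qquad\text{\rm(d) }\lambda>\lambda_2 .
\]
Then $\vec u_*$ is linearly stable, and for some $c,C>0$,
\[
\bb P_{\mu^n_{\vec u_*}}\big(\tau_n\le e^{cN}\big)\le Ce^{-cN}.
\]
\end{theorem}

The next result describes the law of the system during this long period of activity.

\begin{theorem}\label{t2}
Assume \eqref{H1}, and suppose that $\lambda>\lambda_c$ and that $\vec u_*$ is linearly stable. Let $\vec u_0$ be a smooth profile with positive coordinates, whose solution $\vec u_t$ converges uniformly to $\vec u_*$. Start the process from $\mu^n_{\vec u_0}$, and let $H_n(t)$ be the relative entropy of its law at time $t$ with respect to $\mu^n_{\vec u_t}$. There are $c,C>0$ such that $\bb P(\tau_n\le e^{cN})\le Ce^{-cN}$ and, for all $t\le e^{cN}$, all $i$ and all bounded $f$,
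\[
H_n(t)\le C,\qquad \bb E\Big[\Big(\frac1N\sum_x\big(\mathbf 1(\sigma_x(t)=i)-u^i_t(\tfrac xn)\big)f(\tfrac xn)\Big)^2\Big]\le\frac{C\|f\|_\infty^2}N .
\]
\end{theorem}

Our main result shows that the gap between conditions (c) and (d) cannot be closed.

\begin{theorem}\label{t3}
There exists $k_0$ such that, for every $k\ge k_0$, $d\ge1$ and $a>0$, there are a kernel $J$ satisfying \eqref{H1} and a non-empty open interval $\Lambda\subset(\lambda_c,\infty)$ such that
\[
\lim_{n\to\infty}\frac1N\log T_n(\lambda)=0\qquad\text{for every }\lambda\in\Lambda .
\]
\end{theorem}

For this kernel, $T_n(\lambda)$ is at most linear on $(0,\lambda_c)$, exponentially large on $(\lambda_c,\lambda_1)$, subexponential on $\Lambda$, and exponentially large on $(\lambda_2,\infty)$.

\section{Metastability}\label{s3}

In Sections \ref{s31} and \ref{s32} we work under the hypotheses of Theorem \ref{t2}. They imply that the coordinates of $\vec u_t$ and the field $\lambda J\ast u_t^k$ are bounded below, uniformly in space and time.

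\subsection{Confinement}\label{s31}

Let $\vec\pi^n_t=N^{-1}\sum_xe_{\sigma_x(t)}\delta_{x/n}\in\mc H$.

\begin{lemma}\label{l31}
For each $\delta>0$ there are $c,C>0$ such that, for all $t\geq0$,
\begin{gather*}
\bb P\Big(\sup_{t'\le t}\|\vec\pi^n_{t'}-\vec u_{t'}\|>\delta\Big)\le C(1+t)e^{-cN},\\
\bb E\|\vec\pi^n_t-\vec u_t\|^2\le\frac CN+C(1+t)e^{-cN}.
\end{gather*}
\end{lemma}

\begin{proof}
We have $L_n\vec\pi^n=F(\vec\pi^n)$ exactly. The measure $\epsilon_n=N^{-1}\sum_x\delta_{x/n}-dx$ has norm $O(1/N)$ in $H^{-d}$. Hence $w_t=\vec\pi_t^n-\vec u_t-\epsilon_ne_0$ belongs to $\mc H_0$ and has drift $DF(\vec u_t)w_t+O(\|w_t\|^2+1/N)$.

The norm $|w|^2=\int_0^\infty\|e^{t\mc L}w\|^2dt$ is equivalent to $\|w\|^2$, and $2\langle w,\mc Lw\rangle\le-4\gamma|w|^2$ in the associated inner product, for some $\gamma>0$. So $2\langle w,DF(\vec u_t)w\rangle\le-3\gamma|w|^2$ after some time $t_0$. Put $V_t=e^{-C_0\min(t,t_0)}|w_t|^2$ with $C_0$ large. As long as $V\le\delta'$, with $\delta'$ small,
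\[
(\partial_t+L_n)V\le-2\gamma V+C/N .
\]
The jumps of $V$ are $O(\sqrt V/N+N^{-2})$ and occur at total rate $O(N)$. Therefore, for small $\theta>0$ and $V\le\delta'$,
\[
(\partial_t+L_n)e^{\theta NV}\le e^{\theta NV}\big(C-\gamma\theta NV\big)\le C' .
\]
The bounded differences inequality gives $\bb Ee^{\theta NV_0}\le C$. By optional stopping, $V$ exceeds $\delta'$ before time $t$ with probability at most $C(1+t)e^{-\theta\delta'N}$. By the drift inequality, the expectation of $V_t$ on the complementary event is $O(1/N)$. Since $V$ is bounded, both claims follow.
\end{proof}

\subsection{Proof of Theorem \ref{t2}}\label{s32}

The bound on $\tau_n$ follows from Lemma \ref{l31}. To estimate the entropy, fix $t$ and $x$. Let $p$ be the conditional law of $\sigma_x(t)$ given the other sites, and put $u=\vec u_t(x/n)$, $h=\lambda J\ast u^k_t(x/n)$ and $\varphi_i=p_i/u_i$. The rate $h_x$ does not depend on $\sigma_x$. Differentiating the entropy gives $H_n'(t)=\sum_x\bb E[\bb F_x]$, where
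\begin{align*}
\bb F_x&=\sum_i\big[(A+h_xM)p\big]_i\log\varphi_i-\sum_i\varphi_i\big[(A+hM)u\big]_i\\
&=-\sum_ic_iu_i\Big(\varphi_i\log\frac{\varphi_i}{\varphi_{i+1}}-\varphi_i+\varphi_{i+1}\Big)+(h_x-h)\sum_i(\varphi_i-1)[Mu]_i .
\end{align*}
Here $c_k=a$, $c_i=h_x$ for $i<k$, and indices are taken modulo $k+1$.

The expression in large parentheses is at least $(\sqrt{\varphi_i}-\sqrt{\varphi_{i+1}})^2$, and $H(p|u)\le C|p-u|^2\le C'$. If $h_x\ge h/2$, Young's inequality therefore gives
\[
\bb F_x\le-cH(p|u)+C(h_x-h)^2 .
\]
If $h_x<h/2$ the same bound holds with a larger $C$, because $\bb F_x$ is bounded above and $(h_x-h)^2$ is bounded below. Also $|h_x-h|\le C\|\vec\pi^n_t-\vec u_t\|+C/N$. By tensorization \eqref{tens} and Lemma \ref{l31},
\[
H_n'(t)\le-cH_n(t)+C
\]
up to an exponentially large time. Since $H_n(0)=0$, the entropy bound follows. The second moment bound follows from it by \eqref{ent} and Hoeffding's inequality, as in \cite{AJX}. \qed

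\subsection{Proof of Theorem \ref{t1}}

Linear stability is Lemma \ref{la2}, and the bound on $\tau_n$ is then Theorem \ref{t2} with $\vec u_0=\vec u_*$. If $\lambda<\lambda_c$, let $J^*(x,y)=J(y,x)$. A Neumann series gives a continuous $v\ge1$ with $\lambda J^*\ast v=ka(v-1)$. For large $n$,
\[
L_n\sum_xv(\tfrac xn)\sigma_x\le-\frac{ka}2\sum_x\mathbf 1(\sigma_x=k),
\]
and optional stopping gives $T_n=O(N)$. \qed

\section{Re-entrant extinction}\label{s4}

\subsection{Networks of populations}

Let $W$ be a primitive non-negative matrix, indexed by a finite set $\mc V$ of \emph{populations}. On $\mc X=\mc P_k^{\mc V}$ consider the system
\begin{equation}\label{net}
\dot u_\alpha=(A+kg_\alpha M)u_\alpha,\qquad g_\alpha=\sum_{\alpha'}W_{\alpha\alpha'}\rho_{\alpha'},\qquad\rho_\alpha:=u_\alpha^k,
\end{equation}
with semiflow $\Phi_t$. We call $g_\alpha$ the \emph{speed} of the population, $\rho_\alpha$ its \emph{activity} and $a\rho_\alpha$ its \emph{output}. If some activity is positive, then by primitivity all coordinates are positive at all later times.

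Choose smooth functions $\psi_\alpha\ge0$ on $\bb T^d$ with integral one and disjoint supports. Choose a smooth partition of unity $(\chi_\alpha)$ with $\chi_\alpha=1$ on the support of $\psi_\alpha$, and set
\begin{equation}\label{ker}
J(x,y)=k\sum_{\alpha,\alpha'}W_{\alpha\alpha'}\chi_\alpha(x)\psi_{\alpha'}(y).
\end{equation}
The iterates of $J$ have the same form, with powers of $kW$. So \eqref{H1} holds and $r(J)=k\,r(W)$. For $\lambda=1$, the averages $U^n_\alpha=N^{-1}\sum_x\psi_\alpha(x/n)e_{\sigma_x}$ have drift given by \eqref{net}, have jumps of size $O(1/N)$, and lie within $o(1)$ of $\mc X$.

A \emph{trap} is a non-empty compact set $\mc A\subset\mc X$ that is a union of orbits defined for all $t\in\bb R$, on which $\sum_\alpha\rho_\alpha>0$, and that is Lyapunov stable. All coordinates are bounded below on a trap.

\begin{proposition}\label{p41}
If \eqref{net} has no trap, then $\log T_n(1)=o(N)$.
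\end{proposition}

\begin{proof}
The argument is of Freidlin--Wentzell type \cite{FW}. Fix $\epsilon>0$ and let $V=\{\sum\rho_\alpha<\epsilon\}$. Define
\[
\mathsf d(x)=\inf\Big\{|x_0-x|+\sum_{i=1}^j|x_i-\Phi_{t_i}x_{i-1}|\ :\ j\ge0,\ t_i\ge1,\ x_i\in\mc X,\ x_j\in V\Big\}.
\]
This function is Lipschitz, vanishes on $V$, and satisfies $\mathsf d(\Phi_tx)\ge\mathsf d(x)$ for $t\ge1$. Suppose that $\max\mathsf d>0$. Let $\mc A$ be the union of the complete orbits on which $\mathsf d$ is maximal. It is compact and contains the $\omega$-limit set of any maximizer. If $x_j\to\mc A$, then every limit point of $\Phi_{t_j}x_j$ lies in $\mc A$. So $\mc A$ is a trap, which is excluded. Hence $\mathsf d\equiv0$.

Thus every $x$ is joined to $V$ by finitely many orbit segments of duration at least one, separated by jumps of arbitrarily small total size. Stop this path when it first enters $V$. On the last half unit of time before each jump, all coordinates are bounded below by some $c_\epsilon>0$. Spread the jump linearly over that interval. The resulting path solves \eqref{net} with the transition rates multiplied by time-dependent factors $1+O_\epsilon(|\text{jump}|)$.

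Multiply the rates of the sites in the support of each $\psi_\alpha$ by the same factors. By Gronwall's inequality, the modified process brings $U^n$ to activity less than $\epsilon$ with probability tending to one, uniformly over initial values near $x$. Its relative entropy with respect to the original process is at most $C_\epsilon N\sum|\text{jump}|^2$, which we can make less than $\epsilon N$. By \eqref{event} and compactness of $\mc X$, there is $T_\epsilon$ such that, for large $n$ and from any configuration, the original process reaches activity less than $\epsilon$ by time $T_\epsilon$ with probability at least $e^{-3\epsilon N}$.

From such a configuration, each active site $y$ sends signals at total rate at most $C\sum_\alpha\psi_\alpha(y/n)$. So with probability at least $\frac12e^{-C\epsilon N}$ all the active sites fall to $0$ within time $N$ without sending any signal. Here $C$ does not depend on $\epsilon$. Therefore $T_n(1)\le2(T_\epsilon+N)e^{(C+3)\epsilon N}$.
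\end{proof}

\subsection{The construction}

Multiplying $a$ and $J$ by the same constant only changes the unit of time, so we may choose $a$. Let $k$ be large and put
\[
\ell=\log k,\quad a=k\ell^{-60},\quad m=\lceil\sqrt\ell\,\rceil,\quad R=e^{\ell^{3/2}},\quad\kappa=100\log R,\quad\beta=10^4 .
\]
Let $L$ be the least integer with $L\equiv6\pmod 8$ and $2^{L/2}\ge\ell^{10}$. For $1\le j\le m$ let
\[
f_j=1+10^{-4j},\qquad\frac1{\omega_j}=\frac1{f_j}-\frac1a,\qquad p_j=\frac{\pi\beta a\,2^{L/2}}{2f_jk}\asymp\ell^{-50}.
\]
A population with constant speed $\omega_j$ has stationary output $f_j$. We usually drop the index $j$. A last parameter $\varepsilon>0$ will be very small depending on $k$.

A \emph{filter} with rate $\gamma$ and input $b$ is a population whose activity is written $\rho=\varepsilon y$ and whose speed is $\varepsilon((a-\gamma)y+\gamma b)$. We call $y$ its \emph{signal}. We will see that $\dot y\approx\gamma(b-y)$. The network consists of a common drive and $m$ groups.

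The drive consists of three populations:
\begin{itemize}
\item a filter with signal $Y$ and rate $\kappa$, whose input is $R$ times the sum of the outputs of the $m$ followers defined below;
\item the \emph{switch}, with speed $aY$ and activity $\sw$;
\item a filter with signal $I$, rate $\kappa$ and input $\sw$.
\end{itemize}
Group $j$ consists of the following populations:
\begin{itemize}
\item two identical \emph{pacemakers}. Each has its own chain of $L$ filters of rate $2\pi f$, with signals $y_1,\dots,y_L$. The input of $y_i$ is $y_{i-1}$, where $y_0$ is the output of the pacemaker. The speed of the pacemaker is
\[
g=\omega I+p(y_L-fI);
\]
\item one \emph{follower}, with speed
\[
g=\omega I+\ell^2p\big[(y_L^{(1)}-fI)+2(y_L^{(2)}-fI)\big],
\]
where the superscripts refer to the two pacemakers.
\end{itemize}

Every speed is a non-negative linear combination of activities. The matrix $W$ is irreducible and has positive diagonal entries at the filters, so it is primitive. Along the cycle $I\to\text{follower}\to Y\to\text{switch}\to I$, the product of the entries of $W/a$ is at least $\kappa^2R/(2a^2)>1$. Hence $r(W)>a$, and $\lambda_c<1$ for the kernel \eqref{ker}.

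\begin{proposition}\label{p42}
If $k$ is large enough, $\varepsilon$ is small enough depending on $k$, and $|\lambda-1|<\varepsilon$, then the network with matrix $\lambda W$ has no trap.
\end{proposition}

Theorem \ref{t3} follows from Propositions \ref{p41} and \ref{p42}. In the rest of the section we prove Proposition \ref{p42}. We assume that $\mc A$ is a trap, and all statements refer to complete orbits in $\mc A$.

Constants $c,C$ are absolute and limits are taken as $k\to\infty$. Constants $c_k,C_k$ may depend on $k$, but not on $\varepsilon$ or $\mc A$. We choose $\varepsilon$ so that each of the finitely many quantities $C_k\varepsilon$ below is at most $e^{-k}$. A quantity is \emph{negligible} if it is $O(k^{-q})$ for every $q$; for example, $1/R$ is negligible. An event is \emph{overwhelming} if its complement has probability $O(e^{-c\ell^2})$. The variables whose expectations we take have second moments bounded by powers of $k$, so these complements contribute negligible amounts.

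\subsection{A priori estimates}

For any population, the normalized mean voltage $\sum_iiu^i/k\in[0,1]$ has derivative $g(1-\rho)-a\rho$. So on every time interval
\begin{equation}\label{bal}
\Big|\int a\rho\,dt-\int g(1-\rho)\,dt\Big|\le1 .
\end{equation}
The Fourier coefficients $z_\nu=\sum_{i=0}^ku^ie^{2\pi\ii\nu i/k}$ satisfy
\begin{equation}\label{four}
\dot z_\nu=kg\,(e^{2\pi\ii\nu/k}-1)(z_\nu-\rho),\qquad ku^{k-1}=1+\sum_{\nu=1}^{k-1}z_\nu e^{2\pi\ii\nu/k}.
\end{equation}

\begin{lemma}\label{l43}
Every filter satisfies $\rho+\sum_{\nu=1}^{k-1}|z_\nu|\le C_k\varepsilon$ and
\[
\dot y=\gamma(1+O(C_k\varepsilon))\,b-\gamma(1+O(C_k\varepsilon))\,y .
\]
Moreover, $I\le1+o(1)$ and $Y\le R^{1.1}$. The signals $y_1,\dots,y_L$ and the speeds of the pacemakers and followers are bounded by $C$.
\end{lemma}

\begin{proof}
Proceeding along the chains, we may assume that the input satisfies $b\le C_k$. Put $v^i=ku^i$ for $0\le i<k$, and $v^{-1}=a\rho/g$. Then $\dot v^i=kg(v^{i-1}-v^i)$. Since $v^{-1}\le\bar v:=a/(\lambda(a-\gamma))$ and the orbit is complete, all the differences $\bar v-v^i$ are non-negative. Their average over $0\le i<k$ is at least $\bar v-1\ge c_k$. Following the linear equations for one unit of $\int g\,dt$, we get $\bar v-v^{k-1}\ge c_k$ at all times. Hence
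\[
\dot\rho=gv^{k-1}-a\rho\le-c_k\rho+C_k\varepsilon,
\]
so $\rho\le C_k\varepsilon$. By \eqref{four}, $z_\nu=O(C_k\varepsilon)$ for $1\le\nu<k$, and $v^{k-1}=1+O(C_k\varepsilon)$. The equation for $y$ follows from
\begin{equation}\label{filt}
\dot y=\lambda v^{k-1}\big((a-\gamma)y+\gamma b\big)-ay .
\end{equation}

By \eqref{bal}, a population with speed at most $\bar g$ has total output at most $1+\bar gt$ in time $t$. A filter of rate $\gamma$ turns this output into a signal of size at most $(1+o(1))(\bar g+\gamma)$. For a pacemaker this gives $\sup g\le C+2p(\sup g+2\pi f)$. The remaining bounds follow.
\end{proof}

The relative errors $O(C_k\varepsilon)$, including the factor $\lambda$, are absorbed by the other error terms in what follows. We display them only in the last step of Lemma \ref{l49}.

Orbits may pass very slowly near extinction, so we measure time by the \emph{clock}
\[
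s(t)=\int_0^tI\,dt' .
\]
It is an increasing bijection of $\bb R$. Increments over an interval are denoted by $\Delta$.

A \emph{tagged neuron} of a pacemaker or a follower is a Markov chain with forward generator $A+kg(t)M$ and law $u(t)$. Let $\eta_t$ be the indicator that it is active. Let $X_t$ be its state divided by $k$ modulo $1$, lifted so that $X$ increases by $1/k$ at each upward step. The neuron \emph{fires}, that is, jumps from $k$ to $0$, exactly once at each integer value of $X$. The total output of the population in an interval is the expected number of firings. Define
\[
\phi=2\pi(X-fs),\qquad\zeta_\nu=\bb Ee^{\ii\nu\phi},\qquad\zeta=\zeta_1 .
\]
Observe that $|\zeta|=|z_1|$ is a function of the state of the network. On any interval,
\begin{equation}\label{dec}
\frac{\Delta\phi}{2\pi}=\frac{\mc M}k+\Gamma+D,\qquad\Gamma=\int(g-\omega I)dt,\qquad D=(\omega-f)\Delta s-\int g\eta\,dt .
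\end{equation}
Here $\mc M$ is the compensated number of upward steps, so $\langle\mc M\rangle=k\int g(1-\eta)dt$.

For a pacemaker, Lemma \ref{l43} gives $\int y_L=\int a\rho+O(L)$. With \eqref{bal} this gives first $\int g\le C(1+\Delta s)$, and then
\[
\Gamma=p\Big(\int a\rho\,dt-f\Delta s+O(L)\Big)=p\big(\Gamma+\bb ED+O(L)\big).
\]
Therefore, for $\Delta s\le k$,
\begin{equation}\label{gam}
\Gamma=O(p)\big(L+|\bb ED|\big),\qquad\bb ED=O\big((1+\Delta s)/a\big).
\end{equation}
For a follower, $\Gamma=\ell^2(\Gamma^{(1)}+2\Gamma^{(2)})$.

\begin{lemma}\label{l44}
Condition on the state of a tagged neuron at the beginning of an interval. With overwhelming probability, $\phi$ varies on this interval by at most $\ell^{-47}$ if $\Delta s\le k^{1/4}$, and by at most $\ell^C$ if $\Delta s\le k$.
\end{lemma}

\begin{proof}
By \eqref{bern}, with overwhelming probability $|\mc M|/k\le C\ell\sqrt{(1+\Delta s)/k}$ throughout the interval. There are then at most $C(1+\Delta s)$ active periods. With overwhelming probability each is shorter than $\ell^2/a$, so $|D|\le C\ell^2(1+\Delta s)/a$. Now use \eqref{dec} and \eqref{gam}, noting that $\ell^2pL=o(\ell^{-47})$.
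\end{proof}

\subsection{The switch}

The choice of frequencies is used only through the following fact. Observe that $10^{4m}=k^{o(1)}$.

\begin{lemma}\label{l45}
Let $A_1,\dots,A_m$ be arcs of $\bb R/\bb Z$ of length at least $2\cdot10^{-4}$, and let $s_0\in\bb R$. Among the points $s=s_0+i$ with $0\le i<10^{4m}$, at least one satisfies $f_js\in A_j$ for all $j$. The proportion of them that satisfy $f_js\notin A_j$ for all $j$ is at most $(1-10^{-4})^m$.
\end{lemma}

\begin{proof}
Choose $i$ uniformly and write it in base $10^4$. Modulo $1$, the number $f_js$ depends only on the last $j$ digits. Given the last $j-1$ digits, it is uniform on a grid of mesh $10^{-4}$.
\end{proof}

Divide the $s$-axis into \emph{cells} of length $10^{-3}$. A cell is \emph{covered} if some follower has total output at least $10^{-4}$ while the clock crosses it. A time $t$ is \emph{good} if all the cells meeting $[s(t)-2\ell,s(t)]$ are covered.

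\begin{lemma}\label{l46}
If $t$ is good, then $I-1$ is negligible on $[t-\ell,t]$. In any clock interval of length at least $\sqrt k$, the proportion of cells containing a time that is not good is at most $e^{-c\sqrt\ell}$.
\end{lemma}

\begin{proof}
Let $Y_*$ be the maximum of $Y$ on a covered cell. Integrating over that cell, the equation for $I$ gives $\int\sw\le1$. Then \eqref{bal} for the switch gives $\int Y(1-\sw)\le2$, so $\int Y\le2+Y_*$. The equation for $Y$ gives $10^{-4}R\le2\int Y+2Y_*/\kappa$. Hence $Y_*\ge R^{0.9}$.

By the choice of $\kappa$, we have $Y\ge R^{0.3}$ for a time $1/200$ after this maximum. Suppose that a neuron of the switch is passive at a given instant. Then either it fired during the preceding time $R^{-0.1}$, or it was passive throughout that time and received fewer than $k$ signals. Both events have negligible probability when $Y\ge R^{0.3}$. So $1-\sw$ is negligible during this period, except for its first $R^{-0.1}$ units. In that period the clock advances by at least $1/200-o(1)$, which is more than four cells. We conclude that $1-\sw$ is negligible throughout the second cell after any covered cell. The first claim follows from the equation for $I$, because $e^{-\kappa}$ is negligible.

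For the second claim, consider a clock interval of length $10^{4m}$. For each follower, choose an arc of length $2\cdot10^{-4}$ in $\bb R/\bb Z$ that contains $\phi/2\pi$ with probability at least $2\cdot10^{-4}$ at the beginning of the interval. By Lemma \ref{l44}, the cell starting at $s$ is covered whenever $f_js$ lies in a certain arc of length $7\cdot10^{-4}$. By Lemma \ref{l45}, the proportion of uncovered cells is at most $(1-10^{-4})^m$. Each uncovered cell spoils $O(\ell)$ cells.
\end{proof}

\subsection{The evolution of the phases}

Put $\Xi=\zeta$ for a pacemaker and $\Xi=\ell^2(\zeta^{(1)}+2\zeta^{(2)})$ for a follower. We claim that at every good time
\begin{equation}\label{sig}
g-\omega=-\frac{\pi\beta a}k\Big[\im\big(\Xi e^{2\pi\ii fs}\big)+O(\ell^{-8})\Big].
\end{equation}

To prove this, let $K$ be the Gamma density with shape $L$ and rate $2\pi f$, extended by zero. It has a bounded derivative, and its Laplace transform is $\hat K(z)=(1+z/2\pi f)^{-L}$. Up to a negligible error, $y_L(t)$ is the expectation of $\sum K(t-t')$ over the firing times $t'$ of a tagged neuron of the pacemaker. The times $t'<t-\ell$ contribute $O(1/k)$. By Lemmas \ref{l44} and \ref{l46}, a later firing at the integer $i$ satisfies $t-t'=(X_t-i)/f+O(\ell^{-47})$. Poisson summation gives
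\[
y_L(t)=\bb E\sum_{i\in\bb Z}K\Big(\frac{X_t-i}f\Big)+O(\ell^{-46})=f\sum_{\nu\in\bb Z}\frac{\zeta_\nu e^{2\pi\ii\nu fs}}{(1+\ii\nu)^L}+O(\ell^{-46}).
\]
The choice of $L$ gives $(1+\ii)^{-L}=\ii\,2^{-L/2}$. The terms with $|\nu|\ge2$ add up to $O(5^{-L/2})=O(2^{-L/2}\ell^{-10})$. Since $2fp\,2^{-L/2}=\pi\beta a/k$, this proves \eqref{sig}.

Let $\delta=\ell^{-20}$. A \emph{block} is an interval with $\Delta s=\delta k/(2\pi^2f)$. The next lemma says that on blocks the phases follow the noisy Kuramoto model \cite{Sak}.

\begin{lemma}\label{l47}
Condition on the state of a tagged neuron at the beginning of a block. With overwhelming probability, $\phi$ varies by $O(\ell^{-9})$ on the block, and
\begin{equation}\label{kur}
\Delta\phi=B+\delta\beta\im\big(\Xi e^{-\ii\phi}\big)+O(\delta\ell^{-7}),\qquad|B|\le\ell^{-9}.
\end{equation}
Here $\Xi$ and $\phi$ are evaluated at the beginning of the block, $\bb EB=0$ and $\bb EB^2=2\delta+O(k^{-1/2})$.
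\end{lemma}

\begin{proof}
Take $B=2\pi\mc M/k$. Then $\bb EB^2=4\pi^2\bb E\Delta X/k$, so the properties of $B$ follow from Lemma \ref{l44} and \eqref{bern}.

Let $t_i$ be the firing times. By \eqref{bern}, the martingale $\sum_ig(t_i)-a\int g\eta\,dt$ is $O(k^{0.6})$ with overwhelming probability. There are $f\Delta s+O(\ell^C)$ firings, and $\omega f/a=\omega-f$. So, uniformly over initial parts of the block,
\begin{equation}\label{drift}
D=-\frac1a\sum_i\big(g(t_i)-\omega\big)+O(k^{-1/3}).
\end{equation}
By Lemma \ref{l44}, each unit of the clock contains at most three firings. By Lemma \ref{l46}, the firings at times that are not good contribute $O(\ell^Ce^{-c\sqrt\ell})$ to \eqref{drift}. For the others we use \eqref{sig}, noting that $e^{2\pi\ii fs}=e^{-\ii\phi}$ at a firing time.

This gives first $D=O(\delta\ell^2)$. Then \eqref{gam} gives $\Gamma=O(\ell^{-47})$, and so $\phi$ varies by $O(\ell^{-9})$ on the block. The same holds for the $\zeta$ of each pacemaker, so $\Xi$ varies by $O(\ell^{-7})$. Inserting the initial values of $\Xi$ and $\phi$ in \eqref{drift} gives \eqref{kur}.
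\end{proof}

By Taylor's formula, for each fixed $\nu\ge1$, over a block we have
\begin{equation}\label{modes}
\Delta\zeta_\nu=\delta\Big[-\nu^2\zeta_\nu+\frac{\nu\beta}2\big(\Xi\zeta_{\nu-1}-\bar\Xi\zeta_{\nu+1}\big)\Big]+O_\nu(\delta\ell^{-7}).
\end{equation}
The global dynamics of the limiting equation is described in \cite{GPP}. We need a statement that tolerates the error terms, and we obtain it from an explicit Lyapunov function.

\begin{lemma}\label{l48}
If a pacemaker has $|\zeta|\ge\ell^{-3}$ at some time, then $|\zeta|\ge0.9$ at all times after the clock has advanced by a further $k\ell$.
\end{lemma}

\begin{proof}
Let $r=|\zeta|$, $\theta=\phi-\arg\zeta$ and $\Sigma=\bb E\sin^2\theta=\frac12(1-\re(\zeta_2\bar\zeta/\zeta))$. As long as $r\ge c\ell^{-3}$, equation \eqref{modes} for $\nu=1,2$ gives
\begin{align*}
\Delta\log r&=\delta\big(\beta\Sigma-1+o(1)\big),\\
\Delta\Sigma&=\delta\Big(2-4\Sigma-2\beta r\,\bb E[\sin^2\theta\cos\theta]+\frac\beta2(\bb E\sin2\theta)^2+o(1)\Big).
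\end{align*}
Since $\bb E[\sin^2\theta\cos\theta]\le\Sigma$, the function $V=\Sigma+2r+\frac4\beta\log r$ satisfies
\[
\Delta V\ge\delta\big(2(1-r)-4/\beta-o(1)\big).
\]
If $V<1.997$, then $r<0.999$, and $V$ increases by at least $10^{-3}\delta$. The lower bound on $V$ also keeps $r$ above $c\ell^{-3}$. So after $O(\delta^{-1}\log\ell)$ blocks we have $V\ge1.996$ at the end of every block. Finally, $\Sigma\le1-r^2$ gives $V\le2-(1-r)^2$, whence $r\ge0.93$. Within a block, $r$ varies by $o(1)$.
\end{proof}

\subsection{Instability of the asynchronous state}

Lemma \ref{l48} does not exclude a small trap in which a pacemaker stays almost asynchronous, and even a very small trap would give an exponential lifetime. This is the reason for having two pacemakers in each group. They receive exactly the same drive, so their difference solves a homogeneous equation.

\begin{lemma}\label{l49}
There is no group whose two pacemakers both satisfy $|\zeta|<\ell^{-3}$ everywhere on $\mc A$.
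\end{lemma}

\begin{proof}
Suppose that there is such a group.

\emph{Step 1: the drive is constant.} The follower has $|\Xi|\le3/\ell$. Iterating \eqref{modes} from the distant past shows that each of its coefficients $\zeta_\nu$, $\nu\geq1$, is $o(1)$ uniformly in time. So its phase is asymptotically uniform, and by Lemma \ref{l44} every cell is covered. Thus all times are good, and $I-1$ is always negligible. By \eqref{sig}, each of the two pacemakers satisfies
\begin{equation}\label{small}
\sup|g-\omega|\le C\ell^{-3}a/k .
\end{equation}

\emph{Step 2: the linearization.} Let $x=(u,y_1,\dots,y_L)$ describe a pacemaker and its signals. With $I=1$ and exact filters $\dot y_i=2\pi f(y_{i-1}-y_i)$, there is an equilibrium $x_*$ with $g=\omega$ and $y_i=f$. Let $\mc B$ be the linearization at $x_*$, and let $\mc B_0$ be the linearization with $g$ frozen at $\omega$.

The matrix $\mc B_0$ is block triangular. Its first block comes from a Markov chain on a cycle of length $k+1$, with stationary flux $f$ through each edge. By the Poincar\'e inequality on the cycle, the resolvent of $\mc B_0$ is bounded by $k^C$ on $\{\re z\ge0\}$. The difference $\mc B-\mc B_0$ has rank one, and by \eqref{resp}
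\[
\frac{\det(z-\mc B)}{\det(z-\mc B_0)}=1-\Psi(z),\qquad\Psi=\frac{pf}\omega\hat KG,\qquad G=1-\frac{z/a}{1+z/a-q},
\]
where $q=(1+z/k\omega)^{-k}$. We claim that
\begin{equation}\label{mult}
|G|\le Ck/a\quad\text{and}\quad|1-\Psi|\ge1/2\quad\text{on the imaginary axis},
\end{equation}
and that $1-\Psi$ has a zero with positive real part.

Let $z=\ii\xi$ with $\xi\geq0$. For $\xi\ge1$, the bound on $G$ follows from
\[
|1+z/a-q|\ge\max\{c\min(1,\xi^2/k),\ \xi/a-1\}.
\]
For $\xi\ge3\pi f$ we have $|\hat K|\le3^{-L/2}$, so $|\Psi|\le C(2/3)^{L/2}=o(1)$. For bounded $z$,
\[
\frac q{1+z/a}=\exp\Big\{-\frac zf+(1+o(1))\frac{z^2}{2kf^2}\Big\}.
\]
Hence $G=1+o(1)$ and $\Psi=o(1)$ when $\xi\le3\pi f$ and $|\xi-2\pi f|\ge k^{-1/2}$. Finally, write $z=2\pi\ii f+2\pi^2f\chi/k$. For $\re\chi\ge0$ and $|z-2\pi\ii f|\le k^{-1/2}$, the same expansion gives, uniformly,
\[
\Psi(z)=\frac{\beta/2}{1+\chi}+o(1).
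\]
This completes the proof of \eqref{mult}, and Rouch\'e's theorem gives a zero near $\chi=\beta/2-1$. Consequently $\mc B$ has an unstable eigenvalue, and its resolvent is bounded by $k^C$ on the imaginary axis.

\emph{Step 3: $x-x_*$ is negligible on $\mc A$.} Use $\omega^{-1}\int g\,dt$ as the time variable, and denote deviations from equilibrium by tildes. Up to negligible terms,
\begin{gather*}
\tilde u'=(A+k\omega M)\tilde u+\frac{\tilde g}g\,y_0\,(e_k-e_0),\\
\tilde y_i'=2\pi f\Big(1-\frac{\tilde g}g\Big)(\tilde y_{i-1}-\tilde y_i),\qquad\tilde g=p\tilde y_L .
\end{gather*}
Multiply all the unknowns by the weight $\exp(-k^{-C_0}|t-t_0|)$, where $C_0$ is a large constant, and let $\|\cdot\|$ denote the $L^2(\bb R)$ norm of the weighted functions. The weight adds a source of size $k^{-C_0}|\tilde x|$. The resolvent bound for $\mc B_0$ and Plancherel's identity give $\|\tilde x\|\le k^C\|\tilde g\|$ up to a negligible term. So the added source only causes errors $O(k^{-1}\|\tilde g\|)$, up to negligible terms. We omit errors of these two kinds below.

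Regard $G$, $\hat K$ and $\Psi$ as Fourier multipliers. The first equation gives
\[
\tilde y_0=G\Big[\frac f\omega\tilde g+\mathsf e\Big],\qquad\|\mathsf e\|\le C\sup|g-\omega|\,\big(\|\tilde g\|+\|\tilde y_0\|\big).
\]
By \eqref{small} and \eqref{mult}, $\|\tilde y_0\|\le C(k/a)\|\tilde g\|$ and $\|\mathsf e\|\le C\ell^{-3}\|\tilde g\|$. The second equation gives $\|\tilde y_i\|\le2\|\tilde y_0\|$ for all $i$, and then
\[
\|\tilde y_L-\hat K\tilde y_0\|\le CL\sup|g-\omega|\,\|\tilde y_0\|=o(1)\|\tilde g\| .
\]
Therefore $(1-\Psi)\tilde g$ differs from $(\omega/f)\Psi\mathsf e$ by $o(1)\|\tilde g\|$. By \eqref{mult}, $\|\tilde g\|\le o(1)\|\tilde g\|$ plus a negligible term. So $\|\tilde x\|$ is negligible. Since $|\tilde x'|\le k^C$ and $t_0$ is arbitrary, $\sup|\tilde x|$ is negligible.

\emph{Step 4: the two pacemakers separate.} Decompose $v=v_++v_-$ along the unstable and stable spaces of $\mc B$, and set
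\[
\mc Q(v)=\int_{-\infty}^0|e^{t\mc B}v_+|^2dt-\int_0^\infty|e^{t\mc B}v_-|^2dt .
\]
Plancherel's identity and the resolvent bound give $|\mc Q(v)|\le k^C|v|^2$. Along $\dot v=\mc Bv$, the derivative of $\mc Q$ is at least $|v|^2/2$.

Let $v$ be the difference between the variables $x$ of the two pacemakers. Let $w$ be the difference between the coefficients $z_1,\dots,z_{k-1}$ of their corresponding filters. In a sufficiently small neighborhood of $\mc A$, Step 3 together with \eqref{four} and \eqref{filt} gives
\[
\dot v=\mc Bv+O(\epsilon_k|v|)+O(C_k|w|),\qquad\frac d{dt}|w|^2\le-c_k\varepsilon|w|^2+C_k\varepsilon^2|v||w|,
\]
with $\epsilon_k$ negligible. For the second bound we used that the speed of each of these filters is of order $\varepsilon$, and that its activity and its coefficients are $O(C_k\varepsilon)$. For small $\varepsilon$, the function $\mc W=\mc Q(v)-\varepsilon^{-2}|w|^2$ therefore satisfies
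\[
\dot{\mc W}\ge\tfrac18\big(|v|^2+|w|^2\big)
\]
in this neighborhood.

Since $\mc W$ is bounded on $\mc A$, there is a point of $\mc A$ at which $v=w=0$. Perturbing one pacemaker along the unstable space of $\mc B$ gives points arbitrarily close to it with $\mc W>0$. From such a point $\mc W$ grows exponentially, so the orbit leaves the neighborhood. This contradicts the Lyapunov stability of $\mc A$.
\end{proof}

\subsection{Proof of Proposition \ref{p42}}

First we shrink the trap. Suppose that a given pacemaker has $|\zeta|\ge\ell^{-3}$ somewhere on $\mc A$. Let $\mc A'$ be the union of the complete orbits in $\mc A$ along which it has $|\zeta|\ge0.9$ at all times. This set is compact, and it is non-empty by Lemma \ref{l48}. By the same lemma and continuity, there is $T$ such that $\Phi_T$ preserves the condition $|\zeta|\ge1/2$ near $\mc A$. If $x_i\to\mc A'$ and $t_i\to\infty$, then any limit point of $\Phi_{t_i}x_i$ lies on a complete orbit in $\mc A$ that has $|\zeta|\ge1/2$ at arbitrarily negative times. That orbit is in $\mc A'$. So $\mc A'$ is Lyapunov stable, and is again a trap.

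Repeating this for each pacemaker, we may assume that each one satisfies either $|\zeta|\ge0.9$ everywhere on $\mc A$, or $|\zeta|<\ell^{-3}$ everywhere on $\mc A$. By Lemma \ref{l49}, every group has a pacemaker of the first kind. Because of the unequal weights $1$ and $2$, every follower then has
\[
0.8\,\ell^2\le|\Xi|\le3\ell^2 .
\]
By \eqref{modes} for the pacemakers, $\arg\Xi$ changes by $O(\delta)$ over a block.

Next we show that the followers are sharply concentrated. Let $\theta=\phi-\arg\Xi$, $b=\ell^{7/4}$ and $\mc G=e^{b(1-\cos\theta)}$. By Lemma \ref{l47} and Taylor's formula, the conditional expectation of $\Delta\mc G$ over a block is at most
\[
\delta\,\mc G\Big[b\cos\theta+b^2\sin^2\theta-b\beta|\Xi|\sin^2\theta+Cb|\sin\theta|+o(1)\Big]+Ce^{-c\ell^2}.
\]
The bracket is at most $b(\cos\theta-\ell^2\sin^2\theta+o(1))$. This is at most $-b/2$ unless $\theta$ is within $2/\ell$ of $2\pi\bb Z$, and there $\mc G\le2$. Hence $\Delta\bb E\mc G\le\delta b\,(C-\frac12\bb E\mc G)$. Iterating from the distant past gives $\bb E\mc G\le C$. In particular, at every time,
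\begin{equation}\label{tail}
\bb P(\cos\theta<\cos1)\le Ce^{-0.4b}\le R^{-6}.
\end{equation}

Now fix a time, and let $2\pi\vartheta_j$ be the value of $\arg\Xi$ for the $j$-th follower at that time. By \eqref{tail} and Lemma \ref{l44}, with probability at least $1-2R^{-6}$ its tagged neuron satisfies $|X-f_js-\vartheta_j|<1/6$ modulo $1$ during the next $10^{4m}+1$ units of the clock. By Lemma \ref{l45}, there is $s_1$ among the first $10^{4m}$ of these units such that
\[
f_js_1+\vartheta_j\in[1/4,1/3]\pmod1\qquad\text{for all }j .
\]
Let $t_1$ and $t_2$ be the times at which the clock equals $s_1$ and $s_1+1/4$. Outside the exceptional event, $X$ takes no integer value during $[t_1,t_2]$, so the tagged neuron does not fire. The number of its firings in this interval has a bounded second moment. By the Cauchy--Schwarz inequality, the total output of all the followers during $[t_1,t_2]$ is at most $R^{-2}$.

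Let $t_*=t_1+1/20$. Then $s(t_*)\le s_1+1/20+o(1)$. Since $Y(t_1)\le R^{1.1}$ and $\kappa/20=5\log R$, the equation for $Y$ gives $\int_{t_*}^{t_2}Y\,dt=o(1)$. By \eqref{bal} for the switch, $\int_{t_*}^{t_2}\sw\,dt\le o(1)+1/a$. The equation for $I$ now gives
\[
s(t_2)-s(t_*)\le2\int_{t_*}^{t_2}\sw\,dt+\frac2\kappa=o(1).
\]
Thus $1/4\le1/20+o(1)$, which is false for large $k$. This proves Proposition \ref{p42}, and with it Theorem \ref{t3}. \qed

\appendix

\section{The steady state of \eqref{hyd}}\label{apa}

\subsection{Existence and uniqueness}

Write $\rho=u_*^k$ and $h=\lambda J\ast\rho$. If $\rho\not\equiv0$, the stationary equations and \eqref{H1} give $h>0$ and
\begin{equation}\label{stat}
\rho=\frac h{h+ka},\qquad u_*^i=\frac{a\rho}h\quad\text{for }i<k .
\end{equation}
As noted in \cite{CL}, this is the stationary equation of the case $k=1$, with $a$ replaced by $ka$. Its threshold behavior is well known \cite{DDZ}. We include the short argument because we need uniform bounds.

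\begin{lemma}\label{la1}
An active steady state exists if and only if $\lambda>\lambda_c$, and it is unique. Uniformly in $x$ and $\lambda$, it satisfies $\rho\asymp1-\lambda_c/\lambda$ and $h\asymp\lambda-\lambda_c$.
\end{lemma}

\begin{proof}
By the Krein--Rutman theorem and \eqref{H1}, there is a smooth $v>0$ with $J\ast v=r(J)v$. The map $\mc T\rho=\lambda J\ast\rho/(\lambda J\ast\rho+ka)$ is increasing. For $\theta>0$, we have $\mc T(\theta v)\ge\theta v$ exactly at the points where $\theta v\le1-\lambda_c/\lambda$. If $\lambda>\lambda_c$, monotone iteration gives a fixed point between $(1-\lambda_c/\lambda)v/\max v$ and $(1-\lambda_c/\lambda)v/\min v$. If $\lambda\le\lambda_c$, comparison with the smallest multiple of $v$ lying above $\rho$ excludes positive fixed points. Uniqueness follows from $\mc T(\theta\rho)>\theta\mc T\rho$ for $0<\theta<1$ and $\rho>0$.
\end{proof}

\subsection{Linear stability}

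For $h>0$ and $\re z\ge0$, put
\[
q=\Big(\frac h{h+z}\Big)^k,\qquad Z=\frac z{1-q},\qquad Z(0)=\frac hk .
\]
If $z\ne0$, then $|q|<1$, and so $\re\frac1{1-q}>\frac12$.

Suppose that $w\in\bb C^{k+1}$ has zero sum and that $zw=(A+hM)w+b(e_k-e_0)$. Solving successively for $w^0,\dots,w^{k-1}$ and adding gives $Zw^k=b-aw^k$. That is,
\begin{equation}\label{resp}
aw^k=Gb,\qquad G=\frac1{1+Z/a}=1-\frac{z/a}{1+z/a-q}.
\end{equation}

\begin{lemma}\label{la2}
There are $\lambda_1,\lambda_2\in(\lambda_c,\infty)$ such that $\vec u_*$ is linearly stable under each of the conditions {\rm(a)--(d)} of Theorem \ref{t1}.
\end{lemma}

\begin{proof}
We have $\mc Lw=(A+hM)w+\lambda(J\ast w^k)M\vec u_*$. The first term is multiplication by a smooth family of matrices that are stable on vectors with zero sum. The second term is compact and smoothing. So any point $z$ of the spectrum with $\re z\ge0$ is an eigenvalue, with a smooth eigenfunction $w$.

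Put $\varphi=w^k/\rho$, which is not identically zero, and define the Markov operator $P\varphi=\lambda J\ast(\rho\varphi)/h$. By \eqref{stat} and \eqref{resp},
\begin{equation}\label{eig}
a(\varphi-P\varphi)+Z\varphi=0,\qquad\text{that is,}\qquad\varphi=GP\varphi .
\end{equation}
By Lemma \ref{la1} and \eqref{H1}, $P$ has a unique invariant probability measure $\mathfrak m$, and $P^{j_0}(x,\cdot)\asymp\mathfrak m$ uniformly in $x$ and $\lambda$. In particular, by \eqref{eig}, $\varphi\ne0$ in $L^2(\mathfrak m)$. Let $\mc E=\int\bar\varphi(\varphi-P\varphi)d\mathfrak m$. Then
\begin{gather}
a\mc E+\int Z|\varphi|^2d\mathfrak m=0,\label{ener}\\
\re\mc E=\frac12\iint|\varphi(x)-\varphi(y)|^2\,\mathfrak m(dx)P(x,dy)\ge c\operatorname{Var}_{\mathfrak m}\varphi .\notag
\end{gather}
This excludes $z=0$.

(a) If $J$ is symmetric, then $P$ is reversible with respect to $\rho h\,dx$, so $\mc E\ge0$. Divide \eqref{ener} by $z$ and take real parts. The first term is non-negative and the second is at least $\frac12\int|\varphi|^2d\mathfrak m$, a contradiction.

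(b) We have $Z=z+h$ for $k=1$, and $Z=z+h^2/(z+2h)$ for $k=2$. In both cases $\re Z>0$, which contradicts \eqref{ener}.

(c) By scaling, $|Z-z|\le Ch$, with $C$ depending only on $k$. Hence $\re Z\ge-C\bar h$, where $\bar h=\max h$. By \eqref{ener}, $\operatorname{Var}_{\mathfrak m}\varphi\le C\bar h\int|\varphi|^2d\mathfrak m$. For small $\bar h$ we may therefore normalize $\varphi$ so that $\|\varphi-1\|_{L^2(\mathfrak m)}\le C\bar h^{1/2}$. Integrating \eqref{eig} gives $\int Z\varphi\,d\mathfrak m=0$, and so
\[
\Big|\int Z\,d\mathfrak m\Big|\le C\bar h^{1/2}(|z|+\bar h).
\]
The left side is at least $|z|/2$, because $\re(Z/z)>1/2$. It is also at least $c\bar h$ when $|z|/\bar h$ is small, because $Z$ is then close to $h/k\asymp\bar h$. So it is always at least $c(|z|+\bar h)$. This is a contradiction when $\bar h\asymp\lambda-\lambda_c$ is small.

(d) Since $1/Z=\sum_{i<k}h^i(h+z)^{-i-1}$, we have $|Z|\ge h/k$. For large $\lambda$ we have $\min h>2ka$, so $\max|G|<1$. Then \eqref{eig} forces $\varphi=0$.
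\end{proof}

\section{Concentration bounds}\label{apb}

For probability measures $\nu$ and $\mu$, a function $g$ and an event $E$,
\begin{gather}
\int g\,d\nu\le H(\nu|\mu)+\log\int e^g\,d\mu,\label{ent}\\
\mu(E)\ge\exp\Big\{-\frac{H(\nu|\mu)+\log2}{\nu(E)}\Big\}.\label{event}
\end{gather}
If $\mu=\prod_x\mu_x$, and $\nu_x$ is the conditional law under $\nu$ of the coordinate $x$ given the others, then
\begin{equation}\label{tens}
H(\nu|\mu)\le\sum_x\int H(\nu_x|\mu_x)\,d\nu .
\end{equation}
For these facts, and for the Hoeffding and bounded differences inequalities, see \cite{BLM,KL}.

Finally, a martingale $\mc M$ that starts at $0$ and has jumps bounded by $b$ satisfies Bernstein's inequality \cite{vdG}:
\begin{equation}\label{bern}
\bb P\big(|\mc M_t|\ge x\text{ and }\langle\mc M\rangle_t\le v\text{ for some }t\big)\le2\exp\Big\{-\frac{x^2}{2(v+bx)}\Big\}.
\end{equation}

\end{document}
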